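# A short proof of the absolute performance ratio 2 for two-dimensional vector packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kellerer and Kotov showed that any $n$ two-dimensional vectors can be packed in $O(n\log n)$ time into at most twice the optimal number of bins. We give a short, self-contained proof of this theorem by means of a simpler algorithm. The proof rests on one lower bound for the optimum, in which every item is charged one of its two coordinates. A single greedy rule packs all items having a coordinate above $\frac12$, and the lower bound is built by reading the greedy choices backwards.

*Keywords:* Bin packing; Vector packing; Worst-case analysis

## 1. Introduction

An instance of the *two-dimensional vector packing problem* (2-DVPP) consists of $n$ items $b=(b^x,b^y)\in[0,1]^2$. A set of items fits into a bin if its sum is at most 1 in both coordinates. All items must be packed, using as few bins as possible. We write $C^*$ for the optimal number of bins.

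Fernandez de la Vega and Lueker [5] obtained the asymptotic ratio $2+\varepsilon$ for this problem. An asymptotic approximation scheme does not exist unless $P=NP$; see Woeginger [11] and the correction by Ray [10]. Kellerer and Kotov [7] proved that $2C^*$ bins can be achieved in $O(n\log n)$ time. Better ratios are now known: Bansal, Eliáš and Khan [2] reach the absolute ratio $\frac32+\varepsilon$, and Kulik, Mnich and Shachnai [8] give a randomized algorithm with asymptotic ratio $\frac43+\varepsilon$. These two results rely on heavy enumeration or linear programming and do not give the running time of [7].

If all coordinates are at most $\rho<1$, the method of Chang, Hwang and Park [4], made linear-time by Otoo, Pinar and Rotem [9], uses at most $C^*/(1-\rho)+1$ bins. Its analysis needs only the two coordinate sums as lower bounds. For unrestricted items these sums are too weak, as an example from [7] shows. Take $m$ items $(1-\varepsilon,0)$ and $3m$ items $(2\varepsilon,\frac13+\varepsilon)$, with $m$ even and $\varepsilon>0$ small. Both sums are close to $m$, whereas $C^*=\frac52m$.

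In this example no item of the first group fits together with an item of the second. We may therefore *add* the $x$-coordinates of the first group to the $y$-coordinates of the second, which gives a lower bound above $2m$. We show that a bound of this form always suffices. The algorithm, which differs from that of [7], can then be very plain. The lists sorted by coordinate ratios, the semicomplete bunches, the bunches of types 1 and 2, and the four-bin bunches of [7] all disappear.

Several ingredients come from earlier work. Bunches, their completeness, and the classification of items by their larger coordinate are taken from [7], and our Step 3 is a variant of Steps 6 and 7 there. Compatibility of items was used for lower bounds by Caprara and Toth [3], and our bound is a weighting argument of the dual-feasible kind (see [1]). The order of choices in Step 1 is the familiar greedy order for matching points under dominance, a problem that Karp, Luby and Marchetti-Spaccamela [6] used in bin packing. We have not found the bound of Lemma 1, or its construction in Lemma 3, in the literature. None of the cited results is used in the proofs.

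## 2. Algorithm and analysis

For a set $S$ of items, let $W^x(S)$ and $W^y(S)$ be the sums of its $x$-coordinates and of its $y$-coordinates. An item $b$ is *wide* if $b^x\ge b^y$, and *tall* otherwise. It is *small* if both coordinates are at most $\frac12$. Two items are *compatible* if they fit into one bin.

We use only that each item has exactly one of the two labels, that $b^x\ge b^y$ for wide items, and that $b^y\ge b^x$ for tall items. Hence every rule and argument has a *mirror image*, obtained by exchanging $x$ with $y$ and "wide" with "tall".

A *bunch* is a set $S$ of items packed into $k\in\{1,2\}$ bins. It is *$x$-complete* if $W^x(S)>k/2$, *$y$-complete* if $W^y(S)>k/2$, and *complete* if both hold.

A *cut* of a set $J$ of items is a partition $(X,Y)$ of $J$ such that

$$\text{no wide item of } X \text{ is compatible with a tall item of } Y.$$

Its *value* is $W^x(X)+W^y(Y)$. Empty parts are allowed, so $(J,\emptyset)$ and $(\emptyset,J)$ are always cuts. The definition is unchanged by mirroring if $X$ and $Y$ are exchanged as well.

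**Lemma 1.** *Every cut $(X,Y)$ of the set of all items has value at most $C^*$.*

**Proof.** Let $B$ be a bin of an optimal packing. Its items are pairwise compatible, so all items of $B\cap X$ are tall or all items of $B\cap Y$ are wide. Accordingly, $W^x(B\cap X)+W^y(B\cap Y)$ is at most $W^y(B)$ or at most $W^x(B)$, and hence at most 1. Now sum over the bins. □

The first two steps of the algorithm pack all items that are not small, together with some small ones. An item is *free* until the algorithm takes it. Ties are broken arbitrarily. For a set $S$ of items, put $k(S)=1$ if $W^x(S)\le1$, and $k(S)=2$ otherwise.

1. While some free wide item has $x$-coordinate above $\frac12$, form a bunch as follows.
   - 1.1. Take a free wide item $v$ with largest $x$-coordinate, and set $S=\{v\}$.
   - 1.2. While $W^y(S)\le k(S)/2$ and some free tall item is compatible with $v$, add to $S$ such an item with largest $y$-coordinate.
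   - 1.3. Pack $S$ into $k(S)$ bins, as in the proof of Lemma 2.
2. Apply the mirror image of Step 1 to the remaining items.

Note that Step 1.2 tests compatibility with $v$ alone, not with the whole of $S$.

**Lemma 2.** *Each set $S$ formed in Step 1 fits into $k(S)$ bins, and the resulting bunch is $x$-complete.*

**Proof.** We have $W^x(S)>k(S)/2$, by $v^x>\frac12$ if $k(S)=1$ and by definition if $k(S)=2$.

Let $s_1,\dots,s_j$ be the items added in Step 1.2, in this order. If $j\le1$, then $S$ fits into one bin. Let $j\ge2$ and $S'=S\setminus\{s_j\}$. Since the loop did not stop at $S'$,
$$W^y(S')\le k(S')/2\le k(S)/2 .$$
If $k(S)=1$, then $s_j^y\le s_1^y\le W^y(S')\le\frac12$. Thus $W^y(S)\le1$, and $S$ fits into one bin. If $k(S)=2$, put the compatible items $v$ and $s_j$ into one bin and $s_1,\dots,s_{j-1}$ into the other. The latter items have total $y$-coordinate at most $W^y(S')\le 1$. As they are tall, their total $x$-coordinate is also at most 1. □

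The next lemma is the heart of the proof. It says that each of these bunches pays for half of its bins.

**Lemma 3.** *Let $S$ be a bunch of $k$ bins formed in Step 1 or 2, and let $J$ be the set of items that were free just before $S$ was started. Every cut $(X,Y)$ of $J\setminus S$ extends to a cut of $J$ whose value is larger by more than $k/2$.*

**Proof.** By symmetry, let $S$ be formed in Step 1. Its only wide item is $v$.

If $v$ is compatible with no tall item of $Y$, then $(X\cup S,Y)$ is a cut. The value grows by $W^x(S)$, which exceeds $k/2$ by Lemma 2.

Otherwise $v$ is compatible with a tall item $f\in Y$. This item was a candidate throughout Step 1.2 and was not taken. Hence the loop stopped because $W^y(S)>k/2$, and every tall item $s\in S$ satisfies $s^y\ge f^y$. It remains to check that $(X,Y\cup S)$ is a cut. Suppose that a wide item $u\in X$ is compatible with a tall item $s\in S$. The choice of $v$ gives $u^x\le v^x$, so
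$$u^x+f^x\le v^x+f^x\le1,\qquad u^y+f^y\le u^y+s^y\le1 .$$
Thus $u$ is compatible with $f$, although $(X,Y)$ is a cut. This is a contradiction. □

After Step 2 all free items are small. The last step packs them with two open bins, $P$ for wide items and $Q$ for tall items. Both start empty, and a bin that is closed is replaced by an empty one. Call $P$ *ready* if $W^x(P)>\frac12$, and $Q$ *ready* if $W^y(Q)>\frac12$.

3. Repeat the following round. Add free wide items to $P$ until it is ready or none is left. Do the same for $Q$ with free tall items. Then apply the first rule whose condition holds.
   - 3.1. If neither bin is ready, put the items of $P\cup Q$, if any, into one *final bin* and stop.
   - 3.2. If exactly one bin is ready, close it as a bunch.
   - 3.3. If $W^x(P\cup Q)>1$ and $W^y(P\cup Q)>1$, close both bins as one bunch.
   - 3.4. If $W^y(P\cup Q)\le1$, move items from $P$ to $Q$ as long as $W^x(Q)\le\frac12$, and close $Q$ as a bunch. Otherwise $W^x(P\cup Q)\le1$, and we apply the mirror image of this rule.

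**Lemma 4.** *Step 3 packs the remaining items feasibly. Apart from the final bin, it produces bunches that are all $x$-complete or all $y$-complete.*

**Proof.** A small wide item is added to $P$ only while $W^x(P)\le\frac12$. Thus $W^y(P)\le W^x(P)\le1$ whenever a rule is about to be applied, and likewise $W^x(Q)\le W^y(Q)\le1$. In Step 3.1 no item is free and all four of these sums are at most $\frac12$, so the final bin is feasible.

The bunches of Step 3.3 are complete. In Step 3.4 both bins are ready; by symmetry, assume $W^y(P\cup Q)\le1$. Since $W^x(P)>\frac12$, the moves end with $W^x(Q)>\frac12$. Each move adds at most $\frac12$ to an $x$-sum of at most $\frac12$, so $W^x(Q)\le1$. Also $\frac12<W^y(Q)\le W^y(P\cup Q)\le1$. Hence $Q$ is a feasible and complete bunch.

Finally, a bin that fails to become ready has no free items of its kind left, so it never becomes ready later. Therefore Step 3.2 closes only bins $P$, which are $x$-complete, or only bins $Q$, which are $y$-complete. □

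We can now prove the theorem of Kellerer and Kotov. As usual, an arithmetic operation or comparison counts as one step.

**Theorem 1.** *For every instance of the 2-DVPP with $n$ items, the algorithm runs in $O(n\log n)$ time and produces a packing into $C^H\le2C^*$ bins.*

**Proof.** The packing is feasible by Lemma 2, its mirror image and Lemma 4. The bound is trivial if $C^H\le1$, so let $C^H\ge2$. Then there is at least one bunch, and the bunches occupy at least $C^H-1$ bins.

Let $R$ be the set of items packed in Step 3. Start with the cut $(R,\emptyset)$ if all bunches of Step 3 are $x$-complete, and with $(\emptyset,R)$ otherwise. By Lemma 4, each bunch of Step 3 contributes more than half its number of bins to the value. Now add the bunches of Steps 1 and 2 in reverse order of their formation, using Lemma 3. Each of them also contributes more than half its number of bins. We obtain a cut $(X,Y)$ of all items, and Lemma 1 gives
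$$C^H-1<2\bigl(W^x(X)+W^y(Y)\bigr)\le2C^* .$$
Since $C^H$ and $C^*$ are integers, $C^H\le2C^*$.

To implement Step 1, sort the wide items and the tall items by $x$-coordinate. Keep the free tall items $s$ with $s^x\le1-v^x$ in a balanced search tree with key $s^y$. The threshold $1-v^x$ never decreases, so each item is inserted at most once, by a single scan of the sorted list. Step 1.2 finds and deletes an item with largest key not exceeding $1-v^y$. There is at most one unsuccessful search per bunch, so Step 1 needs $O(n)$ tree operations and $O(n\log n)$ time. The same holds for Step 2.

In Step 3 each item enters an open bin once and is moved at most once, because the bin receiving it is closed in the same round. Every round but the last closes a non-empty bin. With running totals for all sums, Step 3 takes $O(n)$ time. □

## 3. Conclusions

The absolute ratio 2 for the 2-DVPP in $O(n\log n)$ time follows from one lower bound and one greedy rule, together with a simple treatment of the small items. The analysis is tight for this algorithm: it uses two bins for three items $(0.3,0)$, where one bin suffices. Cuts alone cannot certify a smaller ratio for any algorithm. Indeed, $n$ items $(\frac12+\varepsilon,0)$ need $n$ bins, while no cut has value above $(\frac12+\varepsilon)n$. It would be interesting to know whether cuts, combined with lower bounds from one-dimensional bin packing, lead to an equally simple algorithm with ratio below 2.
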